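\documentclass[11pt,onecolumn]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{setspace}
\onehalfspace

\newenvironment{proof}{{\em Proof.} }{\hfill$\Box$\vspace{0.1in}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{A short proof of the NP-hardness of scheduling with time restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scheduling problem with time restrictions of Braun, Chung and Graham, jobs run one after another on a single processor, at most $B$ of them may meet any interval $[x,x+1)$, and the makespan is to be minimized. Zhang, Chen, Chen and Chen proved that the problem is NP-hard for $B=2$. We give a short proof of their theorem: $m$ positive numbers with sum $2$ can be split into two parts of sum $1$ if and only if, taken as jobs together with $m$ jobs of length zero, they can be scheduled by time $m$. The same construction gives NP-hardness for every fixed $B\geq 2$, and strong NP-hardness when $B$ is part of the input.

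\vskip 2mm\noindent\textbf{Keywords:} Single-processor scheduling; Time restrictions; NP-hardness; Partition
\vskip 2mm\noindent\textbf{Mathematics Subject Classification:} 90B35, 68Q17
\end{abstract}

\section{Introduction}
Braun, Chung and Graham \cite{BCG14} introduced \textit{scheduling with time restrictions}. A single processor executes a set of jobs in sequence, and the last job should finish as early as possible. For a given integer $B\geq 2$, the schedule has to obey the \textit{$B$-constraint}: every interval $[x,x+1)$ meets at most $B$ jobs. The model admits jobs of length zero, called \textit{zero-jobs}, and they count towards this limit. The constraint arises when each job needs one of $B$ identical subprocessors, which takes one unit of time to reset after use.

Worst-case bounds for arbitrary job orders and for the LPT order were obtained in \cite{BCG14,BCG16}, and better orders were found in \cite{ZYCC16}. The problem was shown in \cite{BCG14} to be NP-hard when $B$ is part of the input. Zhang, Chen, Chen and Chen \cite{ZCCC17} proved that it is NP-hard already for $B=2$. They also gave a PTAS for constant $B$, and asked whether strong NP-hardness holds for a constant $B\geq 3$ or for an input $B$. Benmansour, Braun and Hanafi \cite{BBH19} studied the complexity of the problem through its relation to parallel machines with a single server. In that model, Brucker et al.\ \cite{BDKKW02} had shown NP-hardness for two machines and equal processing times. We did not have access to the texts of \cite{BBH19,BDKKW02}, so the detailed comparison below is with the arXiv version of \cite{ZCCC17}.

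The reduction in \cite{ZCCC17} starts from the partition problem with a cardinality constraint, and adds two zero-jobs and one long job. To build a schedule, it sorts the two parts in opposite directions, compares their prefix sums by an averaging lemma, and computes the completion times by induction. To recover a partition, it uses an interchange lemma that moves the two shortest jobs to the ends, bounds the makespan along the odd and the even positions, and then locates the long job.

In this paper, we reduce from the ordinary partition problem and add one zero-job for each number. The schedule then uses each unit of time for one number and one zero-job, with the zero-job at an endpoint, so no two jobs can collide. The cardinality constraint, the long job, the sorting, the averaging lemma, the inductive computation and the interchange lemma are no longer needed. We keep from \cite{ZCCC17} the use of zero-jobs and the idea that the odd and the even positions carry the two parts, together with the resulting lower bound on the makespan. Padding with zeros is also a folklore way to equalize the cardinalities of two parts. Our observation is that the same padding removes the sequencing difficulty as well. It does so for every $B$, which answers the question of \cite{ZCCC17} for an input $B$.

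Section 2 fixes the notation. Section 3 contains the whole reduction for $B=2$. Section 4 extends it to larger $B$, and Section 5 concludes.

\section{Problem description}
An instance consists of $n$ jobs with rational execution times, or lengths, $s_1,\ldots,s_n\in[0,1]$. A schedule is a permutation of the jobs together with start times. We write $s_{[i]}$ for the length of the job in position $i$, $t_{[i]}\geq 0$ for its start time, and $C_{[i]}=t_{[i]}+s_{[i]}$ for its completion time. The job occupies $[t_{[i]},C_{[i]})$, or the point $t_{[i]}$ if it is a zero-job. The makespan is $C_{[n]}$. A schedule is \textit{feasible} if
\begin{align}
t_{[i+1]}&\geq C_{[i]} &&(1\leq i\leq n-1),\label{order}\\
t_{[i+B]}&\geq C_{[i]}+1 &&(1\leq i\leq n-B).\label{gap}
\end{align}
Condition (\ref{order}) says that the jobs run in the listed order, and (\ref{gap}) then restates the $B$-constraint. Indeed, if (\ref{gap}) fails at $i$, then for $t_{[i+B]}-1<x<C_{[i]}$ the interval $[x,x+1)$ meets the jobs in positions $i,\ldots,i+B$. Conversely, if $[x,x+1)$ meets more than $B$ jobs and the first of them is in position $i$, then $t_{[i+B]}<x+1\leq C_{[i]}+1$.

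In \cite{BCG14,ZCCC17} one chooses only the permutation, and every job starts as early as (\ref{order}) and (\ref{gap}) allow. The optimal makespan is the same, since starting a job earlier only relaxes the conditions on later jobs.

\section{NP-hardness for $B=2$}
This section proves the theorem of Zhang, Chen, Chen and Chen.

\begin{thm}[\cite{ZCCC17}]\label{main}
Minimizing the makespan on a single processor with time restrictions is NP-hard for $B=2$.
\end{thm}

We reduce from the following NP-complete problem \cite{K72,GJ79}.

\medskip
\noindent\textbf{Partition Problem:} Given rational numbers $a_1,\ldots,a_m\in(0,1]$ with sum $2$, can they be split into two parts, each of sum $1$?
\medskip

\noindent This is the usual problem on positive integers, divided by half of their total. An instance containing a number larger than half of the total has no solution and can be excluded. In polynomial time, we form the following scheduling instance with $B=2$.

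\medskip
\noindent Jobs: $m$ jobs of lengths $a_1,\ldots,a_m$, and $m$ zero-jobs.

\noindent Threshold: $m$.

\begin{lem}\label{ifpart}
If the partition instance has a solution, then some feasible schedule has makespan at most $m$.
\end{lem}
\begin{proof}
Renumber so that $a_1+\cdots+a_k=a_{k+1}+\cdots+a_m=1$, and list the jobs in $m$ pairs:
$$
(0,a_1),\ \ldots,\ (0,a_k),\ (a_{k+1},0),\ \ldots,\ (a_m,0).
$$
Start the first two jobs at time $0$, and start every further job exactly one unit after the completion of the job two positions before it. Then (\ref{gap}) holds by construction.

A job of the $j$th pair starts at time $j-1$ plus the total length of the earlier jobs in positions of the same parity. The odd positions have total length $1$, and so do the even positions. Hence the $j$th pair lies within $[j-1,j]$. If $j\leq k$, its zero-job is at the left endpoint $j-1$, because the earlier odd positions hold only zero-jobs. If $j>k$, its zero-job is at the right endpoint $j$, because the earlier even positions hold all of $a_1,\ldots,a_k$. So the jobs run in the listed order, which is (\ref{order}), and all are completed by time $m$.
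\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
 & pair 1 & pair 2 & pair 3 & pair 4\\ \hline
odd position & $\{0\}$ & $\{1\}$ & $[2,\,2.3)$ & $[3.3,\,4)$\\
even position & $[0,\,0.4)$ & $[1.4,\,2)$ & $\{3\}$ & $\{4\}$
\end{tabular}
\caption{The times occupied by the jobs for the partition $0.4+0.6=0.3+0.7$.}
\end{table}

\begin{lem}\label{onlyifpart}
If some feasible schedule has makespan at most $m$, then the partition instance has a solution.
\end{lem}
\begin{proof}
By (\ref{gap}), the $m$ jobs in odd positions are separated by $m-1$ gaps, each of length at least $1$. These jobs lie within $[0,m]$, so their total length is at most $1$. The same holds for the $m$ jobs in even positions. The two totals add up to $2$, so both equal $1$. Discarding the zero-jobs leaves the required partition.
\end{proof}

Lemmas \ref{ifpart} and \ref{onlyifpart} together prove Theorem \ref{main}.

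\section{NP-hardness for any $B\geq 2$}
Replacing the pairs by groups of $B$ jobs gives a stronger result.

\begin{thm}\label{general}
Minimizing the makespan on a single processor with time restrictions is NP-hard for every fixed $B\geq 2$. It is strongly NP-hard when $B$ is part of the input.
\end{thm}

Here strong NP-hardness means that the problem stays NP-hard when all lengths have a common denominator bounded by a polynomial in $n$. Both statements follow from one lemma.

\begin{lem}\label{Bparts}
Let $a_1,\ldots,a_m\in(0,1]$ have sum $B$. These numbers can be split into $B$ parts of sum $1$ if and only if the jobs of lengths $a_1,\ldots,a_m$, together with $(B-1)m$ zero-jobs, have a feasible schedule of makespan at most $m$.
\end{lem}
\begin{proof}
Write a permutation row by row in an array with $m$ rows and $B$ columns. Condition (\ref{gap}) asks for a gap of at least $1$ between consecutive jobs of a column. In a feasible schedule of makespan at most $m$, each column therefore has total length at most $1$. The $B$ totals add up to $B$, so the columns give the required parts.

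Conversely, let $\mathcal{N}_1,\ldots,\mathcal{N}_B$ be parts of sum $1$. Renumber so that the members of $\mathcal{N}_B$ come first, then those of $\mathcal{N}_{B-1}$, and so on. If $a_j$ belongs to $\mathcal{N}_b$, put it in row $j$ and column $b$. Fill the other cells with zero-jobs. Start the first job of each column at time $0$, and every other job exactly one unit after the completion of the job above it. Then (\ref{gap}) holds, and a job in row $j$ starts at time $j-1$ plus the total length above it. In particular, row $j$ lies within $[j-1,j]$. The zero-jobs to the left of $a_j$ have only zero-jobs above them, so they are at time $j-1$. Those to the right of $a_j$ have an entire part above them, so they are at time $j$. Thus (\ref{order}) holds, and the makespan is at most $m$.
\end{proof}

\noindent{\em Proof of Theorem \ref{general}.}
For fixed $B$, append $B-2$ numbers equal to $1$ to an instance of the partition problem. Each of them must form a part on its own. So the enlarged list splits into $B$ parts of sum $1$ exactly when the original instance has a solution, and Lemma \ref{Bparts} applies.

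For an input $B$ we use 3-Partition. It asks whether $3B$ integers, each strictly between $U/4$ and $U/2$ and with total $BU$, can be split into $B$ parts of sum $U$. It is NP-complete even when the integer $U$ is bounded by a polynomial in $B$ \cite{GJ79}. Divide the integers by $U$ and apply Lemma \ref{Bparts}. This yields an equivalent scheduling instance with $3B^2$ jobs, whose lengths have the common denominator $U$.\hfill$\Box$

\medskip
\noindent\textbf{Remark.} Theorems \ref{main} and \ref{general} remain true if all lengths must be positive. Let $U$ be a common denominator of the $a_j$ and let $n=Bm$. Give every zero-job the length $\delta=1/(2nU)$, and raise the threshold to $m+1/(2U)$. Lengthening one job by $\delta$ and delaying all later jobs by $\delta$ preserves (\ref{order}) and (\ref{gap}), so a partition still gives a schedule within the threshold. Conversely, in a feasible schedule within the threshold, the $a_j$ in any column sum to at most $1+1/(2U)$. This sum is a multiple of $1/U$, so it is at most $1$, and the columns again give a partition.

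\section{Conclusion}
Adding enough zero-jobs turns partitioning into $B$ parts of equal sum into a special case of scheduling with time restrictions. This gives a short proof of the NP-hardness theorem of \cite{ZCCC17} for $B=2$, its extension to every fixed $B\geq 2$, and strong NP-hardness for an input $B$. For fixed $B$ the partition problems used here can be solved in pseudo-polynomial time, so the reduction does not decide whether the scheduling problem is strongly NP-hard in that case.

\end{document}
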